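# On the exact null convergence rate and the global consistency of a test of normality based on the empirical moment generating function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the test of normality based on the empirical moment generating function, we find the exact rate and the leading error term in the null limit theorem, in every dimension. The rate changes at the value $\beta=4$ of the weight parameter. We also prove two conjectures of Henze and Koch and give sharp conditions for limit theorems under fixed alternatives.

## 1 Introduction

Tests of normality built on the moment generating function have been studied in [20], [15], [13], [14] and [16]; see [7] for a survey. We consider the first of these tests, and ask how accurate its asymptotic null distribution is and how it behaves under an arbitrary alternative.

Let $X,X_1,X_2,\ldots$ be i.i.d. random vectors in $\mathbb R^d$ whose law is not concentrated on a hyperplane. The hypothesis $H_0$ states that this law is normal. Let $\overline X_n$ be the sample mean and $S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$. Almost surely, $S_n$ is invertible for all large $n$. Put
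$$Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),\qquad M_n(t)=\frac1n\sum_{j=1}^n e^{t\cdot Y_{n,j}},\qquad M_0(t)=e^{|t|^2/2},$$
with $M_n=M_0$ if $S_n$ is singular. For fixed $\beta>1$, the test rejects $H_0$ if the affine invariant statistic
$$T_{n,\beta}=n\int_{\mathbb R^d}\big(M_n(t)-M_0(t)\big)^2e^{-\beta|t|^2}\,dt$$
is large. Zghoul [20] proposed it for $d=1$.

For $\beta>2$, Henze and Koch [15] proved that $\sqrt n(M_n-M_0)$ has a Gaussian limit under $H_0$, so that $T_{n,\beta}$ converges in distribution. They also proved consistency against alternatives with an everywhere finite moment generating function. Henze and Jiménez-Gamero [13] extended both results to every $d$, and their simulations show that the critical values converge slowly. To our knowledge, no rate has been established.

We show that the Kolmogorov distance between the null distribution of $T_{n,\beta}$ and its limit is asymptotic to a positive constant times
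$$r_n=\begin{cases}n^{1-\beta/2}(\log n)^{d/2-1},&2<\beta<4,\\ n^{-1}(\log n)^{d/2},&\beta=4,\\ n^{-1},&\beta>4,\end{cases}\tag{1}$$
and we compute the correction term.

The closest results concern squared norms of sums of i.i.d. random elements of a Hilbert space. Following Götze [9], Bentkus and Götze [3] and Götze and Zaitsev [10] obtained the error $O(1/n)$ under a fourth moment condition. These results do not apply here, because the residuals are dependent and the relevant fourth moment is infinite for $\beta\le4$. For sums of real random variables, correction terms governed by heavy tails appear in [11] and [5].

We also settle the two conjectures in [15, Section 6.3]. The first is that $T_{n,\beta}/n$ converges in probability to its population counterpart. This is true for $d=1$, as conjectured, but false for every $d\ge2$, and we give the exact condition. The second, raised again in [13] and [7], is consistency against every alternative. This is true for all $d$ and all $\beta>1$. The analogous fact for the test based on the characteristic function is due to Csörgő [6].

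Section 2 treats the null distribution, and Section 3 consistency. Section 4 extends the Gaussian limit theorem to non-normal laws, under a necessary and sufficient condition. Section 5 proves a Fourier estimate used in Section 2, and Section 6 contains remarks. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

## 2 The null distribution of $T_{n,\beta}$

Let $\mathcal H=L^2(\mathbb R^d,e^{-\beta|t|^2}dt)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The functions $e_x(t)=e^{t\cdot x}$ satisfy
$$\langle e_x,e_y\rangle=\kappa\exp\Big(\frac{|x+y|^2}{4\beta}\Big),\qquad\kappa=(\pi/\beta)^{d/2}.\tag{2}$$
In this section $\beta>2$ and, by affine invariance, $X\sim N_d(0,I)$. Define $h(x)\in\mathcal H$ by
$$h(x)(t)=e^{t\cdot x}-M_0(t)\Big(1+t\cdot x+\frac{(t\cdot x)^2-|t|^2}2\Big).$$
Let $A$ be the covariance operator of $h(X)$, with positive eigenvalues $\lambda_j$, and let $W$ be centred Gaussian with covariance $A$. The limit law of $T_{n,\beta}$ in [15] and [13] is that of $\|W\|^2$. Denote its distribution function by $F$ and its characteristic function by $\chi(s)=\prod_j(1-2is\lambda_j)^{-1/2}$.

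The $e_x$ are linearly independent, and $h(x)-e_x$ lies in a fixed finite-dimensional space. Hence $A$ has infinite rank. It follows that $\chi$ decays faster than every power and that $F$ has bounded derivatives of all orders.

Let $q(x)\in\mathbb R^p$, $p=d(d+3)/2$, have the components $x_i$, $(x_i^2-1)/\sqrt2$ and $x_ix_j$, $i<j$. Put $Z=(q(X),h(X))$, a random element of the Hilbert space $\mathbb R^p\times\mathcal H$, whose norm we write as $|\cdot|$. Let $Z'$ be an independent copy. For $z=(a,w)$, $z'=(a',w')$ and $s\in\mathbb R$, set
$$R_s=(I-2isA)^{-1},\qquad B_s(z,z')=-\tfrac12a\cdot a'+is\langle R_sw,w'\rangle,$$
where the inner product is extended bilinearly. For $\beta>4$, let
$$\begin{aligned}\Lambda(s)={}&\tfrac12\mathbb E[B_s(Z,Z)^2]-\tfrac12(\mathbb EB_s(Z,Z))^2-\mathbb E[B_s(Z,Z')^2]\\&+\tfrac23\mathbb E[B_s(Z,Z')^3]+\mathbb E[B_s(Z,Z)B_s(Z,Z')B_s(Z',Z')].\end{aligned}$$
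Finally, put $\alpha=\beta/2$ and $c_\beta=\kappa^\alpha\alpha^{d/2}/\Gamma(d/2)$.

**Theorem 1.** *Let $d\ge1$ and $\beta>2$. Under $H_0$, uniformly in $x\in\mathbb R$,*
$$\mathbb P(T_{n,\beta}\le x)=F(x)+r_n\Psi(x)+o(r_n),$$
*with $r_n$ as in (1). The function $\Psi$ is bounded, continuous and not identically zero. It is given as follows.*

*a) If $2<\beta<4$, then*
$$\Psi(x)=c_\beta\int_0^\infty\frac{F(x-u)-F(x)+uF'(x)}{u^{1+\beta/2}}\,du.$$

*b) If $\beta=4$, then $\Psi(x)=c_4F''(x)/d$.*

*c) If $\beta>4$, then*
$$\Psi(x)=\frac1{2\pi}\int_{\mathbb R}e^{-isx}\chi(s)\frac{\Lambda(s)-\Lambda(0)}{-is}\,ds.$$

**Corollary 1.** *Under the same assumptions,*
$$\lim_{n\to\infty}r_n^{-1}\sup_x|\mathbb P(T_{n,\beta}\le x)-F(x)|=\sup_x|\Psi(x)|\in(0,\infty).$$

**Proof.** The corollary is immediate from the theorem. Put
$$Q_n=\frac1{\sqrt n}\sum_{j=1}^nq(X_j),\qquad\widetilde W_n=\frac1{\sqrt n}\sum_{j=1}^nh(X_j).$$
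The idea is to view the law of $T_{n,\beta}$ as that of $\|\widetilde W_n\|^2$ given $Q_n=0$. We use a smoothed form of Bartlett's formula [2] for conditional characteristic functions. For conditioning in goodness-of-fit problems, see also [17].

*Step 1: Tails and truncation.* Let $V=\|h(X)\|^2$. By (2), $\|h(x)\|^2\sim\kappa e^{|x|^2/\beta}$ as $|x|\to\infty$. The tail of the $\chi_d^2$ distribution therefore gives
$$\mathbb P(V>y)\sim\mathbb P(|Z|^2>y)\sim\frac{c_\beta}{\alpha}\,y^{-\alpha}(\log y)^{d/2-1},\qquad y\to\infty.\tag{3}$$
In particular, $\mathbb E|Z|^\gamma<\infty$ for $0<\gamma<\beta$.

Define $b_n>0$ by $e^{b_n^2/\beta}=n\log n$. Put $\xi=Z/\sqrt n$ and $\Omega_n=\{\max_{j\le n}|X_j|\le b_n\}$. For large $n$,
$$|\xi|\le C\sqrt{\log n}\ \text{ if }|X|\le b_n,\qquad|\xi|\ge1\ \text{ if }|X|>b_n.\tag{4}$$
Moreover, (3) gives
$$\mathbb E[|Z|^2;|X|>b_n]+n\mathbb P(|X|>b_n-1/n)=O\big(n^{1-\alpha}(\log n)^{d/2-\alpha}\big)=o(r_n).\tag{5}$$

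By (3) and (4), $\xi^\circ=\xi\mathbf 1\{|X|\le b_n\}$ satisfies $n|\mathbb E\xi^\circ|=O(1)$ and $n\mathbb E|\xi^\circ|^k=O(1)$ for each integer $k\ge2$. Rosenthal's inequality (see [1]) bounds the $k$-th moment of the norm of a sum of independent centred elements $\zeta_i$ of a Hilbert space by $C_k\{\sum\mathbb E|\zeta_i|^k+(\sum\mathbb E|\zeta_i|^2)^{k/2}\}$. Hence i.i.d. copies of $\xi^\circ$ satisfy
$$\max_{j\le n}\mathbb E|\xi_1^\circ+\dots+\xi_j^\circ|^k=O(1)\quad\text{for every }k.\tag{6}$$

For $v\in\mathbb R^p$ and $s\in\mathbb R$, let
$$\varphi_n(v,s)=\mathbb E\big[\exp(iv\cdot Q_n+is\|\widetilde W_n\|^2);\Omega_n\big].$$
We shall use the following estimate, proved in Section 5. For all $\varepsilon\in(0,1)$ and $N>0$,
$$\sup_{|v|+|s|\ge n^\varepsilon}|\varphi_n(v,s)|=O(n^{-N}).\tag{7}$$

*Step 2: A Fourier expansion.* The Hermite expansion of $x\mapsto h(x)(t)$ starts at degree three. Thus $Z$ is centred and has the same covariance as $G=(G_0,W)$, where $G_0\sim N_p(0,I)$ is independent of $W$. Consider the commuting operators
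$$\mathsf Pf(z)=\mathbb E[f(z+\xi);|X|\le b_n],\qquad\mathsf Gf(z)=\mathbb Ef(z+G/\sqrt n),\qquad\mathsf D=\mathsf P-\mathsf G,$$
and the norms
$$\|f\|_{(k)}=\max_{0\le j\le k}\sup_z\frac{|f^{(j)}(z)|}{(1+|z|)^{11}}.$$
By (6), the operators $\mathsf P^j\mathsf G^l$ with $j+l\le n$ are uniformly bounded in each of these norms.

Fix $0<\ell<\min(\alpha-1,1/2)$ so close to this minimum that $n^{-3\ell}=O(r_nn^{-c})$ for some $c>0$ and, if $\beta<4$, also $n^{-2\ell}=o(r_n)$. Then
$$\|n\mathsf Df\|_{(k)}\le Cn^{-\ell}\|f\|_{(k+3)},\qquad\|(\mathsf G-I)f\|_{(k)}\le Cn^{-1}\|f\|_{(k+2)}.\tag{8}$$
For the first bound, expand $f$ and its derivatives to second order. Since the first two moments of $Z$ and $G$ agree, only the remainders and the Taylor polynomial on $\{|X|>b_n\}$ survive. By (4), they contribute at most
$$C(\log n)^C\big(\mathbb E|\xi|^\gamma+n^{-3/2}\big)\|f\|_{(k+3)}$$
to $\|\mathsf Df\|_{(k)}$, where we choose $2+2\ell<\gamma<\min(\beta,3)$. The second bound follows from a first-order expansion.

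We now use Bergström's identity [4],
$$\mathsf P^n=\sum_{k=0}^2\binom nk\mathsf D^k\mathsf G^{n-k}+\mathsf D^3\sum_{j=0}^{n-3}\binom{n-1-j}2\mathsf P^j\mathsf G^{n-3-j}.$$
The weights in the last sum add up to $\binom n3$. Apply it to $f_{v,s}(a,w)=\exp(iv\cdot a+is\|w\|^2)$, for which $\mathsf P^nf_{v,s}(0)=\varphi_n(v,s)$. With $\mathsf L_n=n\mathsf D+\binom n2\mathsf D^2$, (8) yields
$$\varphi_n(v,s)=(I+\mathsf L_n)\mathsf G^nf_{v,s}(0)+O\big((n^{-3\ell}+n^{-1-\ell})(1+|v|+|s|)^9\big).\tag{9}$$
Diagonalizing $A$ gives
$$\mathsf G^nf_{v,s}(a,w)=e^{iv\cdot a-|v|^2/2}\chi(s)\exp(is\langle R_sw,w\rangle),$$
and the last exponent has nonpositive real part. The main term in (9) is therefore bounded by $Cn^2e^{-|v|^2/2}|\chi(s)|$.

Take a Schwartz probability density $\rho$ on $\mathbb R^p$ whose Fourier transform $\widehat\rho$ has compact support. Let $\eta=n^{-8}$ and
$$J_n(s)=\frac{(2\pi)^{p/2}}{\eta^p}\mathbb E\big[\rho(Q_n/\eta)e^{is\|\widetilde W_n\|^2};\Omega_n\big]=(2\pi)^{-p/2}\int\widehat\rho(\eta v)\varphi_n(v,s)\,dv.$$
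The domain of integration has volume $O(\eta^{-p})$. On $\{|v|+|s|\ge n^\varepsilon\}$, both $\varphi_n$ and the main term of (9) contribute $O(n^{-N})$ for every $N$, by (7) and the bound just given. On the complement, use (9) and $\widehat\rho(\eta v)=1+O(\eta|v|)$. For sufficiently small $\varepsilon>0$ we obtain, uniformly in $s\in\mathbb R$,
$$J_n(s)=\chi(s)(1+a_n(s))+O(r_nn^{-\varepsilon}),\tag{10}$$
where
$$a_n(s)=\mathsf L_ng_s(0),\qquad g_s(z)=\exp(B_s(z,z)).$$
By (8), $a_n(0)\to0$, and so $J_n(0)\to1$.

*Step 3: The leading term.* Write $[s]=|s|(1+|s|)^8$. We claim that
$$|a_n(s)-a_n(0)|\le Cr_n[s],\qquad\frac{a_n(s)-a_n(0)}{r_n}\to\psi(s),\tag{11}$$
where
$$\psi(s)=\begin{cases}c_\beta\int_0^\infty(e^{isu}-1-isu)u^{-1-\alpha}\,du,&\beta<4,\\-c_4s^2/d,&\beta=4,\\\Lambda(s)-\Lambda(0),&\beta>4.\end{cases}$$
Since $|g_s|\le1$, $\|R_s\|\le1$ and $\partial_sg_s=i\langle R_s^2w,w\rangle g_s$, we have $\|g_s-g_0\|_{(8)}\le C[s]$.

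Consider first the term with $\mathsf D^2$. If $\beta<4$, it is $O(n^{-2\ell}[s])=o(r_n)[s]$ by (8). If $\beta\ge4$, repeat the proof of (8) to third order with $\gamma=7/2$. With $\mathsf D_3f(z)=\mathbb Ef'''(z)[Z,Z,Z]$, this gives
$$\big\|n\mathsf Df-\mathsf D_3f/(6\sqrt n)\big\|_{(k)}\le Cn^{-3/4}\|f\|_{(k+4)}.$$
Consequently,
$$\binom n2\mathsf D^2(g_s-g_0)(0)=\frac{\mathsf D_3^2(g_s-g_0)(0)}{72n}+O(n^{-5/4}[s]).$$
For $\beta=4$ this is $o(r_n)[s]$. For $\beta>4$, summing over the 15 pairings of six arguments gives
$$\mathsf D_3^2g_s(0)=48\,\mathbb E[B_s(Z,Z')^3]+72\,\mathbb E[B_s(Z,Z)B_s(Z,Z')B_s(Z',Z')],$$
which accounts for the last two terms of $\Lambda$.

For the term with $\mathsf D$, let $\omega(y)=e^y-1-y$ and $H_s(z)=\omega(B_s(z,z))-\omega(B_0(z,z))$. As $|g_s(z)-g_0(z)|\le|s||z|^2$, (5) allows us to remove the truncation. The quadratic terms cancel, so
$$n\mathsf D(g_s-g_0)(0)=n\mathbb EH_s(\xi)-n\mathbb EH_s(G/\sqrt n)+o(r_n)|s|.$$
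On the closed left half-plane,
$$|\omega(y)-\omega(y')|\le|y-y'|\min\{2,\max(|y|,|y'|)\}.\tag{12}$$
Hence $|H_s(z)|\le C[s]\min(|z|^2,|z|^4)$. By (3), $n\mathbb E\min(|\xi|^2,|\xi|^4)=O(r_n)$, which proves the bound in (11).

If $\beta>4$, dominated convergence gives
$$n^2\mathbb EH_s(\xi)\to\tfrac12\mathbb E[B_s(Z,Z)^2-B_0(Z,Z)^2],$$
and likewise for $G$. Since $\mathbb E[B_s(G,G)^2]=(\mathbb EB_s(Z,Z))^2+2\mathbb E[B_s(Z,Z')^2]$, we obtain the first three terms of $\Lambda$.

Now let $\beta\le4$ and fix $s$. The Gaussian term and the contribution of any bounded range of $X$ are $O(1/n)=o(r_n)$. As $|x|\to\infty$, the unit vector $h(x)/\|h(x)\|$ tends weakly to zero, as one sees by testing against compactly supported functions. Also $|q(x)|=o(\|h(x)\|)$, and $R_s-I$ is compact. Therefore
$$B_s(Z,Z)=(is+o(1))V,\qquad B_0(Z,Z)=o(V)\qquad\text{as }|X|\to\infty.$$
By (12), $H_s(\xi)-\omega(isV/n)=o(1)\min(V/n,V^2/n^2)$ as $|X|\to\infty$, uniformly in $n$. Thus, up to $o(r_n)$, $n\mathbb EH_s(\xi)$ equals
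$$n\mathbb E\,\omega(isV/n)=\int_0^\infty is(e^{isu}-1)\,n\mathbb P(V>nu)\,du.$$

For $1<\alpha<2$, (3) and Potter's bounds for regularly varying functions show that this integral, divided by $r_n$, tends to
$$\frac{c_\beta}\alpha\int_0^\infty is(e^{isu}-1)u^{-\alpha}\,du=\psi(s).$$
For $\alpha=2$, each range $u>\delta>0$ contributes $o(r_n)$, and (3) gives
$$\int_0^\delta un\,\mathbb P(V>nu)\,du\sim\frac{c_4}{2n}\int_e^{n\delta}(\log y)^{d/2-1}\frac{dy}y\sim\frac{c_4}d\,r_n.$$
Letting $\delta\downarrow0$ completes the proof of (11).

*Step 4: Return to $T_{n,\beta}$.* Let $\mathbb P^*$ be the probability measure with $\mathbb P$-density proportional to $\rho(Q_n/\eta)$. Let $F_n^*$ be the distribution function of $\|\widetilde W_n\|^2$ under $\mathbb P^*(\cdot\mid\Omega_n)$. Its characteristic function is $J_n(s)/J_n(0)$.

The function $\chi(s)g_s(a,w)$ is $e^{-|a|^2/2}$ times the characteristic function of $\|W+w\|^2$. Hence $\chi(s)(1+a_n(s))/(1+a_n(0))$ is the Fourier transform of a finite signed measure of mass one. Call its distribution function $F_n$. By (11), Fourier inversion and dominated convergence, $F_n'$ is bounded uniformly in $n$, and
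$$\frac{F_n(x)-F(x)}{r_n}\to\frac1{2\pi}\int e^{-isx}\frac{\chi(s)\psi(s)}{-is}\,ds=\Psi(x)\tag{13}$$
uniformly in $x$. In particular, $\Psi$ is bounded and continuous.

Esseen's smoothing inequality [18, Chapter V] gives
$$\sup_x|F_n^*-F_n|\le C\int_{|s|\le n^2}\left|\frac{J_n(s)}{J_n(0)}-\chi(s)\frac{1+a_n(s)}{1+a_n(0)}\right|\frac{ds}{|s|}+\frac{C\sup|F_n'|}{n^2}.$$
The range $|s|\le n^{-5}$ contributes $O(n^{-2})$, by (11) and because $\|\widetilde W_n\|^2\le n^3$ on $\Omega_n$. By (10), the rest contributes $O(r_nn^{-\varepsilon}\log n)$. Thus
$$F_n^*=F+r_n\Psi+o(r_n)\quad\text{uniformly}.\tag{14}$$

Under $\mathbb P$, the residuals are independent of $(\overline X_n,S_n)$. Indeed, the orthogonal maps of $\mathbb R^n$ that fix $(1,\ldots,1)$ preserve both the law of the data matrix and the value of $(\overline X_n,S_n)$, and they act transitively on the possible residual matrices. Since $Q_n$ is a function of $(\overline X_n,S_n)$, the residuals have the same law under $\mathbb P^*$ as under $\mathbb P$.

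As $J_n(0)\to1$, we have $\mathbb E\rho(Q_n/\eta)\ge c\eta^p$. The rapid decay of $\rho$ then gives $\mathbb P^*(|Q_n|>n\eta)=O(n^{-2})$. If $|Q_n|\le n\eta$, then $|\overline X_n|+|S_n-I|\le C\sqrt n\,\eta$. Since $|Y_{n,j}|\le\sqrt n$, it follows that
$$\max_j|X_j-Y_{n,j}|\le Cn^{-7}.\tag{15}$$

The variable $|Y_{n,1}|^2/(n-1)$ has the beta distribution with parameters $d/2$ and $(n-d-1)/2$, see [19]. So the density of $|Y_{n,1}|^2$ is at most $Cu^{d/2-1}e^{-u/2}$ for large $n$. With (15) and (5), this yields
$$\mathbb P^*(\Omega_n^c)\le Cn\mathbb P(|X|>b_n-1/n)+O(n^{-2})=o(r_n).$$

Finally, the residuals have sample mean $0$ and sample covariance $I$, whence
$$T_{n,\beta}=\Big\|n^{-1/2}\sum_jh(Y_{n,j})\Big\|^2.$$
On the ball of radius $b_n+1$, both $h$ and its derivative have norm $O(n)$. By (15), $T_{n,\beta}$ and $\|\widetilde W_n\|^2$ differ by $O(n^{-4})$ on $\Omega_n\cap\{|Q_n|\le n\eta\}$. Therefore
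$$F_n^*(x-n^{-2})-o(r_n)\le\mathbb P(T_{n,\beta}\le x)\le F_n^*(x+n^{-2})+o(r_n).$$
The asserted expansion follows from (14), since $F$ and $\Psi$ are Lipschitz.

*Step 5: $\Psi$ does not vanish identically.* By (13), it suffices to show that $\psi\not\equiv0$. This is clear for $\beta\le4$. Let $\beta>4$, write $q=q(X)$ and $h=h(X)$, and let $\Pi$ be the projection onto the orthogonal complement of the polynomials in $X$ of degree at most two. Differentiating $\Lambda$ and using $\mathbb E[q_ah]=0$, we find
$$\frac{\Lambda'(0)}i=-\frac12\mathbb E\big[V\,\Pi(|q|^2)\big]+\frac12\sum_{a,b=1}^p\big\|\mathbb E[q_aq_bh]\big\|^2+\frac14\big\|\mathbb E[|q|^2h]\big\|^2.$$
Each term is an integral over $t$. Put $\tau=|t|^2$. Since $q(x)\cdot q(y)$ is invariant under simultaneous rotations, we may take $t$ along the first axis. Then
$$u:=\frac{h(t)}{M_0(t)}=\sum_{k\ge3}\frac{\tau^{k/2}}{k!}\mathrm{He}_k,$$
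where $\mathrm{He}_k$ is the monic Hermite polynomial in the first coordinate of $X$. As $|q|^2=(|X|^4+d)/2$, the conditional expectation of $\Pi(|q|^2)$ given that coordinate is $\mathrm{He}_4/2$. The product formula for Hermite polynomials gives
$$\mathbb E[u^2\mathrm{He}_4]=16\tau^2(e^\tau-1)-10\tau^3-\tau^4,$$
$$\sum_{a,b}(\mathbb E[q_aq_bu])^2=\tau^3+\frac{\tau^4}4,\qquad\mathbb E[|q|^2u]=\frac{\tau^2}2.$$
Hence
$$\frac{\Lambda'(0)}i=\int_{\mathbb R^d}\Big(3\tau^3+\frac7{16}\tau^4-4\tau^2(e^\tau-1)\Big)e^{-(\beta-1)\tau}\,dt.$$
This is negative, because $4\tau^2(e^\tau-1)\ge4\tau^3+2\tau^4$. ∎

## 3 Consistency

Now let $\beta>1$, and drop the assumption of normality. If $\mathbb E|X|^2<\infty$, we standardize $X$ to have mean $0$ and covariance $I$, and put
$$M(t)=\mathbb Ee^{t\cdot X}\in(0,\infty],\qquad\Delta=\|M-M_0\|^2\in[0,\infty].$$
If $\mathbb E|X|^2=\infty$, we put $\Delta=\infty$. Then $\Delta=0$ if and only if $H_0$ holds.

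**Theorem 2.** *a) We always have $\liminf_nT_{n,\beta}/n\ge\Delta$ almost surely.*

*b) If $\Delta<\infty$, then $T_{n,\beta}/n\to\Delta$ in probability if and only if*
$$e^{r^2/(2\beta)}\,\mathbb P(|X|>r)\to0\quad\text{as }r\to\infty.\tag{16}$$

*c) If $\Delta<\infty$, then $T_{n,\beta}/n\to\Delta$ almost surely if and only if $\mathbb Ee^{|X|^2/(2\beta)}<\infty$.*

*d) For $d=1$, $T_{n,\beta}/n\to\Delta$ in probability for every non-degenerate law, but almost sure convergence can fail. For each $d\ge2$, convergence in probability fails for some absolutely continuous law with $\Delta<\infty$.*

**Corollary 2.** *For every $d\ge1$ and $\beta>1$, $T_{n,\beta}\to\infty$ almost surely under every alternative. At any fixed level, the test with exact critical values is consistent against every alternative.*

**Proof.** a) Fix an outcome for which the empirical distributions converge weakly to the law of $X$ and, in the case of finite variance, $\overline X_n\to0$ and $S_n\to I$. Suppose that $T_{n,\beta}/n$ has a finite limit along a subsequence, and restrict to it.

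By convexity, $M_n(t)$ is at most the average of $M_n$ over the unit ball about $t$. Hence $M_n(t)\le C_t\|M_n\|=O(1)$ for each $t$. If $\mathbb E|X|^2<\infty$, the empirical laws of the residuals converge weakly to the law of $X$. Uniform integrability gives $M_n\to M$ pointwise, and Fatou's lemma proves the claim, as in [15].

If $\mathbb E|X|^2=\infty$, then $\operatorname{tr}S_n=(2n^2)^{-1}\sum_{i,j}|X_i-X_j|^2\to\infty$. So the largest eigenvalue $\sigma_n^2$ of $S_n$ tends to infinity. Let $u_n$ be a corresponding unit eigenvector, and draw $i,j$ independently and uniformly from $\{1,\ldots,n\}$. By tightness of the empirical distributions,
$$u_n\cdot(Y_{n,i}-Y_{n,j})=u_n\cdot(X_i-X_j)/\sigma_n\to0$$
in probability with respect to this draw. But the left side has second moment $2$ and a bounded fourth moment. This is a contradiction, so no such subsequence exists.

b), c) Let $\Delta<\infty$. Then $M\in\mathcal H$, and $M$ is finite everywhere by convexity. Put $M_n^\circ=n^{-1}\sum_je_{X_j}$. Almost surely, both $M_n^\circ$ and $M_n$ converge to $M$ locally uniformly.

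All moments of $X$ are finite. Hence, almost surely, $|\overline X_n|+|S_n-I|=o(n^{-1/3})$ and $\max_{j\le n}|X_j|^2=o(n^{1/3})$. Consequently,
$$\max_{i,j\le n}\big||Y_{n,i}+Y_{n,j}|^2-|X_i+X_j|^2\big|\to0,$$
and (2) gives $\|M_n\|/\|M_n^\circ\|\to1$. For a pointwise convergent sequence with limit in $\mathcal H$, convergence of the norms to the norm of the limit is equivalent to convergence in $\mathcal H$. Thus, almost surely and along every subsequence,
$$T_{n,\beta}/n\to\Delta\iff\|M_n-M\|\to0\iff\|M_n^\circ-M\|\to0.$$
It remains to decide when $M_n^\circ$ obeys a law of large numbers in $\mathcal H$.

We have $\|e_X\|=\sqrt\kappa\,e^{|X|^2/(2\beta)}$. If this has finite mean, the strong law in $\mathcal H$ applies. Otherwise the Borel–Cantelli lemma gives $\limsup\|M_n^\circ\|\ge\limsup\|e_{X_n}\|/n=\infty$ almost surely. This proves c).

Let $k_n=\sqrt{2\beta\log n}$. Condition (16) is equivalent to $\mathbb P(\max_{j\le n}|X_j|>k_n)\to0$. If it holds, we may truncate the summands at $|X_j|\le k_n$. The mean of the truncated average tends to $M$ in $\mathcal H$ by dominated convergence. Its variance is at most
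$$\frac1n\mathbb E[\|e_X\|^2;|X|\le k_n]\le\frac{2\kappa}n\int_0^ny\,\mathbb P\big(e^{|X|^2/(2\beta)}>y\big)\,dy\to0.$$

Conversely, if $\max_{j\le n}|X_j|>k_n>K$, positivity gives
$$\|M_n^\circ\|^2\ge\Big\|\frac1n\sum_je_{X_j}\mathbf 1\{|X_j|\le K\}\Big\|^2+\kappa.$$
For large fixed $K$, the first term on the right has an almost sure limit exceeding $\|M\|^2-\kappa/2$. So convergence in probability forces (16). This proves b).

d) Let $d=1$. By a), we may assume $\Delta<\infty$. By (2) and dominated convergence, as $r\to\infty$,
$$\kappa e^{r^2/\beta}\,\mathbb P(X>r)^2\le\|\mathbb E[e_X;X>r]\|^2\to0.$$
The same holds for $-X$, and (16) follows.

For the counterexamples, let $t_k=2^k$ and $0<\theta_k\le1$. For all sufficiently large $k$, spread the mass $\theta_ke^{-t_k^2/(2\beta)}$ uniformly on the shell $t_k\le|x|\le t_k+1/t_k$. Spread the remaining mass uniformly on a centred ball, with the radius chosen so that the covariance is $I$. Put $\mu(dx)=e^{|x|^2/(2\beta)}\mathbb P(X\in dx)$. Summing over the unit lattice cubes $J$, we get from (2)
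$$\|M\|^2=\kappa\iint e^{-|x-y|^2/(4\beta)}\mu(dx)\mu(dy)\le C\sum_J\mu(J)^2\le C+C\sum_k\theta_k^2t_k^{1-d}.$$
For $d\ge2$, take $\theta_k=1$. Then $\Delta<\infty$, and (16) fails along $r=t_k$. For $d=1$, take $\theta_k=1/k$. Then $\Delta<\infty$ but $\mu(\mathbb R)=\infty$, so the condition in c) fails.

Finally, under $H_0$, part c) gives $T_{n,\beta}/n\to0$ for every $\beta>1$. The critical values are therefore $o(n)$, and the corollary follows from a). ∎

## 4 The limit distribution under fixed alternatives

We keep the notation of Section 3 and assume $\Delta<\infty$. The function
$$h_M(x)(t)=e^{t\cdot x}-(1+t\cdot x)M(t)-\tfrac12t^\top(xx^\top-I)\nabla M(t)$$
reduces to $h(x)(t)$ under $H_0$.

**Theorem 3.** *a) The sequence $\sqrt n(M_n-M)$ converges in distribution in $\mathcal H$ if and only if $\mathbb Ee^{|X|^2/\beta}<\infty$. The limit is then centred Gaussian with the covariance of $h_M(X)$.*

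*b) Suppose that $\mathbb Ee^{2|X|^2/(3\beta)}<\infty$, and let $\sigma^2=4\mathbb E\langle M-M_0,h_M(X)\rangle^2$. If $\sigma^2<\infty$, then*
$$\sqrt n\Big(\frac{T_{n,\beta}}n-\Delta\Big)\xrightarrow{\mathcal D}N(0,\sigma^2).$$
*If $\sigma^2=\infty$, the sequence on the left is not tight.*

*c) For $\beta>3/2$, the condition $\mathbb Ee^{3|X|^2/(4\beta)}<\infty$ suffices for the convergence in b). The factor $3/4$ cannot be lowered.*

**Proof.** Suppose first that $\mathbb Ee^{\gamma|X|^2}<\infty$ for some $\gamma>1/(2\beta)$. Near $(L,b)=(I,0)$, the first two derivatives of the $\mathcal H$-valued map $(L,b)\mapsto e_{Lx+b}$ are bounded by $Ce^{\gamma|x|^2}$. Insert
$$L=S_n^{-1/2}=I-\frac1{2n}\sum_j(X_jX_j^\top-I)+O_{\mathbb P}(1/n),\qquad b=-L\overline X_n.$$
Taylor's formula and the law of large numbers for the first derivative give
$$M_n-M=\frac1n\sum_{j=1}^nh_M(X_j)+o_{\mathbb P}(n^{-1/2})\quad\text{in }\mathcal H.\tag{17}$$
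Here $h_M(X)$ is centred, and $\|h_M(X)-e_X\|$ has all moments.

a) Sufficiency follows from (17), (2) and the central limit theorem in $\mathcal H$.

For necessity, note that (17) and the central limit theorem always hold after restricting $t$ to a ball, since the derivatives are then bounded by $Ce^{C|x|}$. Any limit in $\mathcal H$ thus has Gaussian restrictions to all balls. It is therefore Gaussian and has a finite second moment. Monotone convergence gives $\mathbb E\|h_M(X)\|^2<\infty$.

The function $e_X-M-h_M(X)$ depends linearly on $q(X)\in\mathbb R^p$ and lies in $\mathcal H$ almost surely. Its norm is therefore at most $C|q(X)|$ almost surely. Hence $\mathbb E\|e_X\|^2<\infty$, as required.

b) The assumption says that $\mathbb E\|e_X\|^{4/3}<\infty$. By the Marcinkiewicz–Zygmund law in Hilbert space [1], a sum of $n$ i.i.d. centred elements with this moment is $o(n^{3/4})$ almost surely. So (17) gives $\|M_n-M\|^2=o_{\mathbb P}(n^{-1/2})$, and
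$$\sqrt n\Big(\frac{T_{n,\beta}}n-\Delta\Big)=\frac2{\sqrt n}\sum_{j=1}^n\langle M-M_0,h_M(X_j)\rangle+o_{\mathbb P}(1).$$
The classical central limit theorem and its converse prove b).

c) From (2) and $|x+y|^2\le\frac32|x|^2+3|y|^2$ we get $\langle M,e_x\rangle\le Ce^{3|x|^2/(8\beta)}$. For $v<2\beta$,
$$\langle e^{v|\cdot|^2/2},e_x\rangle=C_v\exp\Big(\frac{|x|^2}{4\beta-2v}\Big).\tag{18}$$
Taking $v=1$ gives the same bound for $\langle M_0,e_x\rangle$, because $\beta>3/2$. Hence $\sigma^2<\infty$.

For sharpness, take a mixture of $N_d(0,\frac{2\beta}3I)$ and $N_d(0,\frac12I)$ with covariance $I$. Then $\mathbb Ee^{\gamma|X|^2}<\infty$ exactly for $\gamma<3/(4\beta)$, so b) applies. By (18), $\langle M-M_0,e_x\rangle\sim ce^{3|x|^2/(8\beta)}$ as $|x|\to\infty$. Thus $\sigma^2=\infty$. ∎

## 5 The proof of (7)

We return to the setting of Section 2. Let $U$ be uniform on $[0,1]^d$. We need a quantitative form of Cramér's condition.

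**Lemma 1.** *Let $K\ge1$. Suppose that the first and second partial derivatives of a real function $f\in C^2([0,1]^d)$ are bounded in modulus by $K$, and that some first partial derivative has modulus at least $1/K$ at some point. Then, with $c$ depending only on $d$,*
$$|\mathbb Ee^{i\lambda f(U)}|\le1-cK^{-6d-4}\min(1,\lambda^2),\qquad\lambda\in\mathbb R.$$

**Proof.** That partial derivative has modulus at least $1/(2K)$ on a subcube $J$ of side $1/(2dK^2)$. Let $\lambda\ne0$, let $\vartheta$ be an argument of $\mathbb Ee^{i\lambda f(U)}$, and let $0<\delta\le1$.

The range of $f$ is an interval of length at most $dK$. Within it, the points $y$ with $\operatorname{dist}(\lambda y-\vartheta,2\pi\mathbb Z)\le\delta$ have measure at most $CK\delta/\min(1,|\lambda|)$. By a change of variable in one coordinate, their preimage in $J$ has volume at most $CK^2\delta/\min(1,|\lambda|)$. For $\delta=cK^{-2d-2}\min(1,|\lambda|)$ with small $c$, this is at most $\operatorname{vol}(J)/2$. Therefore
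$$1-|\mathbb Ee^{i\lambda f(U)}|=\mathbb E[1-\cos(\lambda f(U)-\vartheta)]\ge c\operatorname{vol}(J)\delta^2,$$
which is the assertion. ∎

Write $N_d(0,I)$ as a mixture in which the law of $U$ has weight $\pi_0>0$, and generate each $X_j$ by first drawing its mixture label. Let $k=\lfloor\pi_0n/4\rfloor$. Outside an event of probability $O(e^{-cn})$, which we discard, at least $2k$ observations carry the uniform label. Call the first $2k$ of them $U_1,\ldots,U_{2k}$.

Given the labels and all other observations, these variables are i.i.d. uniform. For large $n$, the event $\Omega_n$ does not depend on them. Put $\bar h(x)=h(x)-\mathbb Eh(U)$.

*Case 1: $|s|\ge n^{\varepsilon/4}$.* We use Götze's symmetrization [9]. Let
$$\Sigma_1=n^{-1/2}\sum_{j\le k}\bar h(U_j),\qquad\Sigma_2=n^{-1/2}\sum_{k<j\le2k}\bar h(U_j).$$
The conditional expectation of $\exp(iv\cdot Q_n+is\|\widetilde W_n\|^2)$ has the form $\mathbb E[u_1u_2e^{2is\langle\Sigma_1,\Sigma_2\rangle}]$, where $u_i$ has modulus one and depends only on the $i$-th block. Apply the Cauchy–Schwarz inequality in the first block, expand the square, and integrate over that block. The squared modulus of the conditional expectation is then at most
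$$\mathbb E\big|\phi(2s\Sigma/\sqrt n)\big|^k,\qquad\phi(b)=\mathbb Ee^{i\langle\bar h(U),b\rangle},\tag{19}$$
where $\Sigma$ is the difference of two independent copies of $\Sigma_2$.

For distinct $x\in[0,1]^d$, the functions
$$y\mapsto\langle\partial_{x_1}e_x,e_y\rangle=\frac{\kappa(x_1+y_1)}{2\beta}\exp\Big(\frac{|x+y|^2}{4\beta}\Big)$$
are linearly independent on $[0,1]^d$. Indeed, up to a common factor they are exponential polynomials with distinct exponents. They differ from $y\mapsto\langle\partial_1h(x),\bar h(y)\rangle$ by elements of a fixed finite-dimensional space. Hence, for every $L$, there are points $x^1,\ldots,x^L$ of the cube such that the bounded centred vector $(\langle\partial_1h(x^l),\bar h(U)\rangle)_{l\le L}$ has a nonsingular covariance matrix.

Let $K=n^\theta$ with $\theta=\varepsilon/(24d+16)$, and let $\Xi=(\langle\partial_1h(x^l),\Sigma\rangle)_{l\le L}$. Since $K=o(\sqrt n)$, we have $|\mathbb Ee^{iu\cdot\Xi}|\le e^{-c|u|^2}$ for $|u|\le K$ and large $n$. Esseen's concentration inequality [8] gives
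$$\mathbb P\big(\max_l|\Xi_l|\le1/K\big)\le C_LK^{-L}\int_{|u|\le K}|\mathbb Ee^{iu\cdot\Xi}|\,du=O(K^{-L}).$$
All moments of $\|\Sigma\|$ are bounded in $n$, and $h$ is smooth. So, with probability $1-O(K^{-L})$, the function $f=\langle\bar h(\cdot),\Sigma\rangle$ satisfies the assumptions of Lemma 1. It follows that (19) is at most
$$O(K^{-L})+\exp\big(-cK^{-6d-4}\min(n,s^2)\big)\le O(n^{-\theta L})+\exp(-cn^{\varepsilon/4}).$$
As $L$ is arbitrary, (7) holds in this case.

*Case 2: $|s|<n^{\varepsilon/4}$.* Then $|v|\ge n^\varepsilon/2$ for large $n$. Put
$$m=\lfloor n^{1-\varepsilon}\rfloor,\qquad\Sigma_0=n^{-1/2}\sum_{j\le m}\bar h(U_j),\qquad R=\widetilde W_n-\Sigma_0.$$
The element $R$ does not depend on $U_1,\ldots,U_m$. We have $\|\widetilde W_n\|^2=\|R\|^2+\zeta$, where
$$\zeta=\|\Sigma_0\|^2+2\langle\Sigma_0,R\rangle=2\langle\Sigma_0,\widetilde W_n\rangle-\|\Sigma_0\|^2.$$
By (6), Rosenthal's inequality and the Cauchy–Schwarz inequality, $\mathbb E[|\zeta|^L;\Omega_n]=O(n^{-\varepsilon L/2})$. Replacing $e^{is\zeta}$ by its Taylor polynomial of degree $L-1$ therefore changes $\varphi_n(v,s)$ by $O(n^{-\varepsilon L/4})$.

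Expand this polynomial, using the first formula for $\zeta$ and the definition of $\Sigma_0$. We obtain $n^{O(1)}$ terms. Each is bounded by $n^{O(1)}$ on $\Omega_n$ and involves at most $2L$ of $U_1,\ldots,U_m$. The remaining ones among these variables occur only in $e^{iv\cdot Q_n}$. Integrating them out gives a factor of modulus at most
$$\big|\mathbb Ee^{iv\cdot q(U)/\sqrt n}\big|^{m-2L}\le\exp\big(-cm\min(1,|v|^2/n)\big)\le\exp\big(-c\min(n^{1-\varepsilon},n^\varepsilon)\big).$$
Here we applied Lemma 1 to $f=v\cdot q/|v|$, for which a fixed $K$ suffices by compactness of the unit sphere. Thus $\varphi_n(v,s)=O(n^{-\varepsilon L/4})$ for every $L$, and (7) is proved. ∎

## 6 Remarks and open problems

### 6.1 Remark (The choice of $\beta$)

If $F(x_a)=1-a$, the test with the asymptotic critical value $x_a$ has size $a-r_n\Psi(x_a)+o(r_n)$. For $d=2$ and $\beta=2.5$, for instance, $r_n=n^{-1/4}$. By Corollary 1, the size error is $O(1/n)$ uniformly over all levels if and only if $\beta>4$. For $2<\beta\le4$, the correction can be computed from $F$ and the explicit constant $c_\beta$ alone.

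### 6.2 Remark (The condition $\beta>2$)

Under $H_0$, Theorem 3 a) shows that the assumption $\beta>2$ in the functional limit theorems of [15] and [13] is necessary. We have not treated the null fluctuations of $T_{n,\beta}$ for $1<\beta\le2$. Corollary 2 does not require them.

### 6.3 Remark (Two open problems)

Step 4 of the proof of Theorem 1 uses the independence of the residuals and the estimators. This argument is not available for the GARCH residuals considered in [13], and we do not know whether the rates (1) persist there. It would also be useful to have a version of Theorem 1 that is uniform for $\beta$ near $4$.

## References

[1] de Acosta, A. (1981). Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.* 9.

[2] Bartlett, M. S. (1938). The characteristic function of a conditional statistic. *J. London Math. Soc.* 13.

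[3] Bentkus, V. and Götze, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. *Ann. Probab.* 24.

[4] Bergström, H. (1951). On asymptotic expansions of probability functions. *Skand. Aktuarietidskr.* 34.

[5] Chiarini, L., Jara, M. and Ruszel, W. M. Fractional Edgeworth expansions for one-dimensional heavy-tailed random variables and applications. arXiv:2101.01609.

[6] Csörgő, S. (1989). Consistency of some tests for multivariate normality. *Metrika* 36.

[7] Ebner, B. and Henze, N. (2020). Tests for multivariate normality – a critical review with emphasis on weighted $L^2$-statistics. *TEST* 29. arXiv:2004.07332.

[8] Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.

[9] Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* 50.

[10] Götze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. *Ann. Probab.* 42. arXiv:1104.0519.

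[11] Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem.* Pitman.

[13] Henze, N. and Jiménez-Gamero, M. D. (2019). A new class of tests for multinormality with i.i.d. and GARCH data based on the empirical moment generating function. *TEST* 28. arXiv:1711.07199.

[14] Henze, N., Jiménez-Gamero, M. D. and Meintanis, S. G. (2019). Characterizations of multinormality and corresponding tests of fit, including for GARCH models. *Econometric Theory* 35. arXiv:1706.03029.

[15] Henze, N. and Koch, S. (2020). On a test of normality based on the empirical moment generating function. *Statist. Papers* 61. Section numbers refer to arXiv:1612.08586.

[16] Henze, N. and Visagie, J. (2020). Testing for normality in any dimension based on a partial differential equation involving the moment generating function. *Ann. Inst. Statist. Math.* 72. arXiv:1901.03986.

[17] Lockhart, R. A. (2012). Conditional limit laws for goodness-of-fit tests. *Bernoulli* 18.

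[18] Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

[19] Wilks, S. S. (1963). Multivariate statistical outliers. *Sankhyā Ser. A* 25.

[20] Zghoul, A. A. (2010). A goodness of fit test for normality based on the empirical moment generating function. *Comm. Statist. Simulation Comput.* 39.
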